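\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rhoT}{\overline{\rho}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On the identifiability of interaction functions:\\ a short proof by Plancherel's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

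\begin{document}
\maketitle

\begin{abstract}
Li, Lu, Maggioni, Tang and Zhang proved that a coercivity condition makes the interaction function of a stochastic particle system identifiable, and that this condition holds for linear systems with Gaussian initial laws and for a class of stationary nonlinear systems with three particles. We give a short proof of their theorem. In both cases the joint density of two pairwise differences is proportional to $w(u)w(v)w(u-v)$, where $w$ is positive-definite and decays exponentially. Coercivity then follows from a parallelogram inequality and Plancherel's theorem. No series expansion, M\"untz-type theorem or comparison with a Gaussian kernel is needed.
\end{abstract}

\tableofcontents

\section{Introduction}

Many models of collective motion are specified by one function of one variable, the force between two particles as a function of their distance. Estimating this function from trajectories is a nonparametric inverse problem \cite{BFHM17,LZTM19,LMT21,LMT22}. The data reveal only the total force on each particle, and the pairwise forces may cancel in this sum, so it is not clear that the function is determined. The coercivity condition excludes such cancellation. Li, Lu, Maggioni, Tang and Zhang \cite{LLMTZ21} established it for two classes of stochastic systems. The purpose of this paper is to derive their main theorem from one short lemma.

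To state the theorem, fix $N\geq3$, $d\geq 1$ and $\sigma,T>0$, and write $\R^+=[0,\infty)$. For a Borel function $h:\R^+\to\R$, put
\[
F_h(x)=h(|x|)\frac{x}{|x|}\quad (0\neq x\in\R^d),\qquad F_h(0)=0 .
\]
The system with \emph{interaction function} $\phi$ is
\begin{equation}\label{eq:sys}
d\bX_i^t=\frac1N\sum_{j\neq i}F_\phi(\bX_j^t-\bX_i^t)\,dt+\sigma\,d\bB_i^t,\qquad i=1,\dots,N,
\end{equation}
or $d\bX^t=b_\phi(\bX^t)\,dt+\sigma\,d\bB^t$ in vector form. Here $\bB$ is a standard Brownian motion in $\R^{dN}$, independent of $\bX^0$, and the law $\mu_0$ of $\bX^0$ is exchangeable and absolutely continuous. As in \cite{LLMTZ21}, the theorem concerns a given solution on $[0,T]$. By a solution we mean a weak solution with $\int_0^T|b_\phi(\bX^t)|^2dt<\infty$ a.s. This is needed to define the likelihood, and it is automatic when $\phi$ is locally bounded. Such a solution is unique in law \cite[Proposition 5.3.10]{KS91}, so $\bX^t$ is exchangeable for every $t$.

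Let $\br_{ij}^t=\bX_i^t-\bX_j^t$, let $\rho_t$ be the law of $|\br_{12}^t|$, and let $\rhoT=\frac1T\int_0^T\rho_t\,dt$. The normalized log-likelihood ratio of a candidate $\varphi\in L^2(\rhoT)$ is
\begin{equation}\label{eq:lik}
\cE(\varphi)=\frac{1}{\sigma^2NT}\left(\int_0^T\ip{b_\varphi(\bX^t)}{d\bX^t}-\frac12\int_0^T|b_\varphi(\bX^t)|^2dt\right).
\end{equation}
The next two definitions are those of \cite{LLMTZ21}.

\begin{definition}[Identifiability]
Let $\cH\subset L^2(\rhoT)$ be a linear subspace containing $\phi$. We call $\phi$ \emph{identifiable} in $\cH$ if $\E\,\cE(\varphi)<\E\,\cE(\phi)$ for all $\varphi\in\cH\setminus\{\phi\}$.
\end{definition}

\begin{definition}[Coercivity condition]
For $h\in L^2(\rhoT)$, let
\begin{equation}\label{eq:I}
I_T(h)=\frac1T\int_0^T\E\ip{F_h(\br_{12}^t)}{F_h(\br_{13}^t)}\,dt .
\end{equation}
The \emph{coercivity condition} holds on a linear subspace $\cH\subset L^2(\rhoT)$ if $I_T$ has a positive infimum on the unit sphere of every finite-dimensional subspace of $\cH$.
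\end{definition}

An even function $\psi:\R^d\to\R$ is \emph{negative definite} if
\begin{equation}\label{eq:nd}
\sum_{j,k=1}^n c_jc_k\,\psi(x_j-x_k)\leq0\qquad\text{for all $n$, all $x_j\in\R^d$ and all $c_j\in\R$ with }\sum_{j=1}^nc_j=0 .
\end{equation}

\begin{theorem}[{\cite[Theorem 1.3]{LLMTZ21}}]\label{thm:main}
The following statements hold for the system \eqref{eq:sys} on $[0,T]$.
\begin{itemize}
\item[(a)] Coercivity on a linear subspace $\cH\subset L^2(\rhoT)$ containing $\phi$ implies that $\phi$ is identifiable in $\cH$.
\item[(b)] If $\phi(r)=\theta r$ with $\theta\in\R$, and $\mu_0$ is a non-degenerate exchangeable Gaussian, then the coercivity condition holds on $L^2(\rhoT)$.
\item[(c)] Let $N=3$ and $\phi=\Phi'$, where
\begin{equation}\label{eq:Phi}
\Phi(r)=ar^{2\beta}+\Phi_0(r),\qquad a>0,\quad \beta\in[\tfrac12,1],
\end{equation}
$\Phi_0\in C^2(\R^+)$, and $\Phi_0(|\cdot|)$ is negative definite on $\R^d$. If $(\br_{12}^0,\br_{13}^0)$ has the invariant density
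\begin{equation}\label{eq:p}
p(u,v)\propto\exp\Big(-\frac{2}{3\sigma^2}\big[\Phi(|u|)+\Phi(|v|)+\Phi(|u-v|)\big]\Big),
\end{equation}
then the coercivity condition holds on $L^2(\rhoT)$.
\end{itemize}
\end{theorem}

In \cite{LLMTZ21} the noise is normalized to $\sigma=1$. The constant in the invariant density is printed there as $\frac13$ in the statement and as $\frac23$ in the proof of coercivity. The invariant value is $\frac23$ for $\sigma=1$ and $\frac13$ for $\sigma^2=2$, and we keep $\sigma$ general to cover both. We omit the hypothesis $\lim_{r\to\infty}\Phi(r)=\infty$ of \cite{LLMTZ21}, which follows from the others.

Part (a) is a completion of the square, and we prove it as in \cite{LLMTZ21}. The difficulty lies in (b) and (c), which are proved there by separate arguments. For (b), the covariance is diagonalized, the kernel is expanded in a multivariate power series, and the density of polynomials in a weighted $L^2$ space is invoked. For (c), a kernel comparison reduces the potential to a pure power. A second comparison and an integral representation reduce the power to a family of Gaussian kernels. These are expanded in series and integrated over spheres, and a M\"untz-type theorem on the half-line gives strict positivity.

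We replace all of these steps by Lemma \ref{lem:key}. In both (b) and (c), the density of $(\br_{12}^t,\br_{13}^t)$ is a multiple of $w(u)w(v)w(u-v)$, with one factor for each side of the triangle formed by the three particles. The expectation in \eqref{eq:I} is therefore a positive multiple of
\[
\int_{\R^d}\widehat w(\xi)\,\big|\widehat{F_hw}(\xi)\big|^2d\xi ,
\]
and $\widehat w$ is positive almost everywhere. The one point that needs care is that $F_hw$ is square integrable for every admissible $h$. This follows from the negative definiteness of $-\log w$, tested on the vertices of a parallelogram.

Several earlier results are close to ours. Gaussian laws at a single time were treated in \cite{LZTM19,LMT21}. Li and Lu \cite{LiLu} extended the stationary case to any number of particles, again by M\"untz-type theorems, and Remark \ref{rmk:N} obtains such an extension from our argument. Wang, Seroussi and Lu \cite[Lemma 2.8]{WSL} show that the expectation in \eqref{eq:I} is non-negative when the two differences are conditionally independent; that lemma does not assert strict positivity. The mean-field problem is studied by Lang and Lu \cite{LangLu}. Reading the strict positivity of a translation-invariant kernel from its Fourier transform is a standard idea, see \cite{SGFSL10}, and a non-vanishing Fourier transform is the hypothesis under which Della Maestra and Hoffmann \cite[Section 5]{DMH22} recover a mean-field interaction force. Our contribution is to reduce both (b) and (c) to this criterion, on the whole space $L^2(\rhoT)$.

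Section \ref{sec:cc} proves (a) and the key lemma. Sections \ref{sec:lin} and \ref{sec:nonlin} prove (b) and (c) by identifying $w$. The appendix states the four classical facts that we use about definite and analytic functions. It also proves the invariance of the Gibbs measure in a form that allows the non-Lipschitz drifts arising from \eqref{eq:Phi}. No result of \cite{LLMTZ21} is used. Table \ref{tab} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$F_h$, $b_h$ & pairwise force and drift for the interaction function $h$\\
$\br_{ij}^t$ & the difference $\bX_i^t-\bX_j^t$\\
$\rho_t$, $\rhoT$ & law of $|\br_{12}^t|$ and its time average\\
$I_T$ & the quadratic form \eqref{eq:I}\\
$\widehat f(\xi)$ & Fourier transform $\int e^{-i\ip{\xi}{x}}f(x)\,dx$, extended to $L^2(\R^d)$\\
\bottomrule
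\end{tabular}
\end{table}

\section{The coercivity condition and positive convolution operators}\label{sec:cc}

By the Cauchy--Schwarz inequality, $|I_T(h)|\leq\|h\|^2_{L^2(\rhoT)}$, so $I_T$ is a continuous quadratic form. Since finite-dimensional spheres are compact, the coercivity condition on $\cH$ is equivalent to
\begin{equation}\label{eq:pos}
I_T(h)>0\qquad\text{for all }h\in\cH\setminus\{0\}.
\end{equation}
We first deduce identifiability from \eqref{eq:pos}, and then give a sufficient condition for \eqref{eq:pos}.

\subsection{From coercivity to identifiability}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
For $h\in L^2(\rhoT)$, expanding the square and using exchangeability gives
\[
\E|b_h(\bX^t)|^2=\frac{N-1}{N}\Big(\E|F_h(\br_{12}^t)|^2+(N-2)\,\E\ip{F_h(\br_{12}^t)}{F_h(\br_{13}^t)}\Big).
\]
This is integrable over $[0,T]$, so $\int_0^T\ip{b_h(\bX^t)}{d\bB^t}$ has mean zero. Substitute $d\bX^t=b_\phi(\bX^t)dt+\sigma d\bB^t$ in \eqref{eq:lik}. As $b_h$ is linear in $h$, we obtain for $\varphi\in\cH\setminus\{\phi\}$
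\[
\E\,\cE(\phi)-\E\,\cE(\varphi)=\frac{1}{2\sigma^2NT}\int_0^T\E|b_{\varphi-\phi}(\bX^t)|^2dt
\geq\frac{(N-1)(N-2)}{2\sigma^2N^2}\,I_T(\varphi-\phi)>0.\qedhere
\]
\end{proof}

\subsection{Strict positivity for triangle densities}

\begin{definition}\label{def:tri}
A \emph{triangle density} is a probability density on $\R^d\times\R^d$ of the form
\[
\frac1Z\,w(u)\,w(v)\,w(u-v),\qquad w=e^{-\psi},
\]
where $\psi$ is continuous and negative definite, $\psi(0)=0$, and $\psi(x)\geq c|x|-C$ for some $c,C>0$.
\end{definition}

\begin{lemma}\label{lem:key}
Let $(U,V)$ have a triangle density, and let $F:\R^d\to\R^d$ be a Borel function with $0<\E|F(U)|^2<\infty$. Then $\E\ip{F(U)}{F(V)}>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: $G=Fw$ is a nonzero element of $L^2(\R^d;\R^d)$.} Apply \eqref{eq:nd} to the points $0,\,u+y,\,u,\,y$ with coefficients $1,1,-1,-1$. This gives the classical parallelogram inequality
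\begin{equation}\label{eq:par}
\psi(u+y)+\psi(u-y)\leq2\psi(u)+2\psi(y),\quad\text{that is,}\quad \sqrt{w(u+y)\,w(u-y)}\geq w(u)\,w(y).
\end{equation}
Since $w$ is even, the inequality of arithmetic and geometric means yields
\[
(w*w)(u)=\int\frac{w(u+y)+w(u-y)}{2}\,w(y)\,dy\geq w(u)\,\|w\|_2^2 .
\]
The density of $U$ is $Z^{-1}w(u)\,(w*w)(u)$. Hence $\|w\|_2^2\,\|G\|_2^2\leq Z\,\E|F(U)|^2<\infty$. Also $G\neq0$, because $w>0$ and $F$ does not vanish almost everywhere.

\emph{Step 2: $\widehat w>0$ almost everywhere.} By the theorems of Schoenberg and Bochner, $\widehat w\geq0$ (Theorem \ref{thm:facts}(ii) and (iii)). Since $w(x)\leq e^{C-c|x|}$, the integral defining $\widehat w(\xi)$ is holomorphic for $|\mathrm{Im}\,\xi|<c$. Thus $\widehat w$ is real analytic on $\R^d$. As $\widehat w(0)>0$, its zeros form a null set (Theorem \ref{thm:facts}(iv)).

\emph{Step 3: conclusion.} Since $w\in L^1$ and $G\in L^2$, the double integral below converges absolutely, and Plancherel's theorem gives
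\[
Z\,\E\ip{F(U)}{F(V)}=\iint\ip{G(u)}{G(v)}\,w(u-v)\,du\,dv=\frac{1}{(2\pi)^d}\int\widehat w(\xi)\,|\widehat G(\xi)|^2d\xi>0.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:cc}
If $(\br_{12}^t,\br_{13}^t)$ has a triangle density for each $t\in[0,T]$, then the coercivity condition holds on $L^2(\rhoT)$.
\end{proposition}

\begin{proof}
Let $0\neq h\in L^2(\rhoT)$ and $m(t)=\E|F_h(\br_{12}^t)|^2$. Since $\br_{12}^t\neq0$ a.s., the average of $m$ over $[0,T]$ is $\|h\|_{L^2(\rhoT)}^2$. So $m$ is finite almost everywhere and positive on a set of positive measure. The integrand in \eqref{eq:I} vanishes where $m(t)=0$, and by Lemma \ref{lem:key} it is positive where $0<m(t)<\infty$. This proves \eqref{eq:pos}.
\end{proof}

\begin{remark}
In Step 1, $G$ need not be integrable. For $d=1$ and $\psi(x)=|x|$ we have $(w*w)(x)=(1+|x|)e^{-|x|}$. If $h(r)=e^r/[(1+r)\log(2+r)]$, then $\E|F_h(U)|^2<\infty$ but $F_hw\notin L^1$. This is why we work in $L^2$ rather than with finite measures.
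\end{remark}

\section{Linear systems}\label{sec:lin}

For linear systems the pairwise differences stay Gaussian, and exchangeability forces their density to have the required form.

\begin{lemma}\label{lem:gauss}
Let $(X_1,X_2,X_3)$ be exchangeable random vectors in $\R^d$, and put $r_{ij}=X_i-X_j$. If $(r_{12},r_{13})$ is a non-degenerate Gaussian vector, then it has a triangle density.
\end{lemma}

\begin{proof}
By exchangeability, the $r_{ij}$ are centered and $S=\E[r_{12}r_{13}^\top]$ is symmetric. Since $r_{12}=r_{13}-r_{23}$,
\[
\E[r_{12}r_{12}^\top]=\E[r_{12}r_{13}^\top]+\E[r_{21}r_{23}^\top]=2S .
\]
So $S$ is positive-definite, and the covariance of $(r_{12},r_{13})$ and its inverse are
\[
\begin{pmatrix}2S&S\\S&2S\end{pmatrix}\qquad\text{and}\qquad\frac13\begin{pmatrix}2S^{-1}&-S^{-1}\\-S^{-1}&2S^{-1}\end{pmatrix}.
\]
The density is therefore proportional to
\[
\exp\Big(-\tfrac13\big[u^\top S^{-1}u+v^\top S^{-1}v-u^\top S^{-1}v\big]\Big)=e^{-\psi(u)-\psi(v)-\psi(u-v)},\qquad\psi(x)=\tfrac16|S^{-1/2}x|^2 .
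\]
This $\psi$ vanishes at $0$, grows quadratically, and is negative definite by Theorem \ref{thm:facts}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
The drift of particle $i$ is $\theta(\frac1N\sum_k\bX_k^t-\bX_i^t)$. Hence $d\br_{1j}^t=-\theta\br_{1j}^t\,dt+\sigma\,d(\bB_1^t-\bB_j^t)$, and
\[
\br_{1j}^t=e^{-\theta t}\br_{1j}^0+\sigma\int_0^te^{-\theta(t-s)}\,d(\bB_1^s-\bB_j^s),\qquad j=2,3 .
\]
Thus $(\br_{12}^t,\br_{13}^t)$ is the sum of a non-degenerate Gaussian vector and an independent Gaussian vector, so it is a non-degenerate Gaussian vector. Apply Lemma \ref{lem:gauss} and Proposition \ref{prop:cc}.
\end{proof}

\begin{remark}
Lemma \ref{lem:key} places no symmetry condition on $F$. Taking $F(x)=h(x)x/|x|$ with $h:\R^d\to\R$, the same proof gives the non-radial form of (b) in \cite[Section 3.3]{LLMTZ21}, both at each single time and on $[0,T]$.
\end{remark}

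\section{Stationary nonlinear systems}\label{sec:nonlin}

Throughout this section $\phi=\Phi'$, with $\Phi$ as in Theorem \ref{thm:main}(c). The density \eqref{eq:p} is already a product over the sides of the triangle, so there is little left to check.

\begin{proposition}\label{prop:stat}
Formula \eqref{eq:p} defines a triangle density $p$. If $N=3$ and $(\br_{12}^0,\br_{13}^0)$ has density $p$, then so does $(\br_{12}^t,\br_{13}^t)$ for every $t\in[0,T]$.
\end{proposition}

\begin{proof}
Let $\kappa=2/(3\sigma^2)$ and $\psi(x)=\kappa[\Phi(|x|)-\Phi(0)]$. Condition \eqref{eq:nd} is preserved by sums, positive multiples and the addition of constants, so $\psi$ is negative definite by Theorem \ref{thm:facts}(i). With two points, \eqref{eq:nd} gives $\Phi_0(|x|)\geq\Phi_0(0)$. Since $2\beta\geq1$, it follows that
\[
\psi(x)\geq\kappa a|x|^{2\beta}\geq\kappa a(|x|-1).
\]
So \eqref{eq:p} is integrable and defines a triangle density.

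For the invariance, let $P$ be the orthogonal projection of $\R^{dN}$ onto $M=\{\bx:\sum_i\bx_i=0\}$. The drift $b_\phi$ takes values in $M$ and satisfies $b_\phi\circ P=b_\phi$. Hence $\bY^t=P\bX^t$ solves
\[
d\bY^t=b_\phi(\bY^t)\,dt+\sigma\,d(P\bB^t),
\]
where $P\bB$ is a standard Brownian motion in $M$. Since $\phi$ is locally bounded, so is $b_\phi$, and
\[
J(\bx)=\frac1N\sum_{i<j}\Phi(|\bx_i-\bx_j|)
\]
is locally Lipschitz. Moreover $b_\phi=-\nabla J$ on $M$, outside the null set where two particles coincide. By Lemma \ref{lem:gibbs}, the density on $M$ proportional to $e^{-2J/\sigma^2}$ is invariant for $\bY$. In the linear coordinates $u=\bx_1-\bx_2$, $v=\bx_1-\bx_3$ on $M$, this density is $p$ and $\bY^t$ is $(\br_{12}^t,\br_{13}^t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Combine Propositions \ref{prop:stat} and \ref{prop:cc}.
\end{proof}

\begin{remark}[Any number of particles]\label{rmk:N}
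Part (c) holds for every $N\geq3$ if $(\br_{12}^0,\dots,\br_{1N}^0)$ has density proportional to $e^{-2J/\sigma^2}$. This density is invariant by the proof above. Put $\kappa=2/(N\sigma^2)$ in the definition of $\psi$, and let $w=e^{-\psi}$. As in \cite{LiLu}, fix the values $z_4,\dots,z_N$ of $\br_{14}^t,\dots,\br_{1N}^t$. The conditional density of $(\br_{12}^t,\br_{13}^t)$ is proportional to
\[
g(u)\,g(v)\,w(u-v),\qquad g(u)=w(u)\prod_{l=4}^Nw(u-z_l).
\]
Applying \eqref{eq:par} to each of the $N-2$ factors of $g$ gives $g*w\geq g\int w^{N-1}$, as in Step 1 of Lemma \ref{lem:key}. If $0\neq h\in L^2(\rhoT)$, the conditional second moment of $F_h(\br_{12}^t)$ is finite for almost every $z$, and then $G=F_hg$ is a nonzero element of $L^2$. By Steps 2 and 3, the conditional expectation of $\ip{F_h(\br_{12}^t)}{F_h(\br_{13}^t)}$ is positive. Averaging over $z$ gives \eqref{eq:pos}.
\end{remark}

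\appendix
\section{Appendix}

\subsection{Definite functions and analytic functions}

An even function $w:\R^d\to\R$ is \emph{positive-definite} if $\sum_{j,k}c_jc_k\,w(x_j-x_k)\geq0$ for all finite families of points $x_j\in\R^d$ and numbers $c_j\in\R$.

\begin{theorem}[Classical facts]\label{thm:facts}
\leavevmode
\begin{itemize}
\item[(i)] For a $d\times d$ matrix $L$ and $0<\beta\leq1$, the function $|Lx|^{2\beta}$ is negative definite.
\item[(ii)] {\rm(Schoenberg)} If $\psi$ is negative definite, then $e^{-\psi}$ is positive-definite.
\item[(iii)] {\rm(Bochner)} If $w$ is continuous, integrable and positive-definite, then $\widehat w\geq0$.
\item[(iv)] A real analytic function on $\R^d$ that is not identically zero is nonzero almost everywhere.
\end{itemize}
\end{theorem}

For $\beta=1$, (i) holds because the sum in \eqref{eq:nd} equals $-2|\sum_jc_jLx_j|^2$, and fractional powers are covered by \cite[3.2.10]{BCR84}. Fact (ii) is \cite[3.2.2]{BCR84}. These two facts are also used in \cite{LLMTZ21}. Fact (iii) follows from
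\[
\widehat w(\xi)=\lim_{\ell\to\infty}\ell^{-d}\int_{[0,\ell]^d}\int_{[0,\ell]^d}w(u-v)\,e^{-i\ip{\xi}{u-v}}\,du\,dv,
\]
because the Riemann sums of the double integral over a product grid are non-negative. An elementary proof of (iv) is given in \cite{Mit20}.

\subsection{Invariance of the Gibbs measure}

The next lemma and its proof by time reversal are classical for smooth potentials; see, for example, \cite[Chapter 2]{Roy07}. We include the proof because the drift in Theorem \ref{thm:main}(c) need not be locally Lipschitz, and is discontinuous when $\beta=\frac12$.

We use Girsanov's theorem in the following form (see \cite[Chapter 7]{LS01}). Let $b$ be Borel and locally bounded, and let $Y$ be a weak solution of $dY^s=b(Y^s)ds+dB^s$ on $[0,t]$. Then the law of $Y$ has the density
\[
\exp\Big(\int_0^t\ip{b(\omega_s)}{d\omega_s}-\frac12\int_0^t|b(\omega_s)|^2ds\Big)
\]
with respect to the law of Brownian motion with the same initial distribution. This follows from the case of bounded $b$ by restricting to paths that stay in a ball and letting its radius grow.

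\begin{lemma}\label{lem:gibbs}
Let $H:\R^n\to\R$ be locally Lipschitz with $e^{-2H/\sigma^2}$ integrable, and let $b$ be a locally bounded Borel function equal to $-\nabla H$ almost everywhere. Let $Y$ be a weak solution of $dY^t=b(Y^t)dt+\sigma dB^t$ on $[0,T]$. If $Y^0$ has density proportional to $e^{-2H/\sigma^2}$, then so does $Y^t$ for every $t\in[0,T]$.
\end{lemma}

\begin{proof}
Replacing $Y$ by $Y/\sigma$ and $H$ by $H(\sigma\,\cdot)/\sigma^2$ plus a constant, we may assume that $\sigma=1$ and $\int e^{-2H}=1$. Fix $t$, and let $\W$ be Wiener measure on $C([0,t];\R^n)$ with Lebesgue measure as initial distribution. The heat kernel is symmetric, so $\W$ is invariant under the time reversal $(R\omega)_s=\omega_{t-s}$. By Girsanov's theorem, the law of $(Y^s)_{s\leq t}$ is $e^{-A}\,\W$, where
\[
A(\omega)=2H(\omega_0)-\int_0^t\ip{b(\omega_s)}{d\omega_s}+\frac12\int_0^t|b(\omega_s)|^2ds .
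\]
It suffices to show that $A\circ R=A$ holds $\W$-a.e. The law of the path is then $R$-invariant, so $Y^t$ and $Y^0$ have the same law.

Let $H_k$ be standard mollifications of $H$, and define $A_k$ like $A$, with $H_k$ and $-\nabla H_k$ in place of $H$ and $b$. By It\^o's formula,
\[
A_k(\omega)=H_k(\omega_0)+H_k(\omega_t)+\frac12\int_0^t\big(|\nabla H_k|^2-\Delta H_k\big)(\omega_s)\,ds\qquad\W\text{-a.e.},
\]
and the right side is $R$-invariant. Now $H_k\to H$ pointwise, and $\nabla H_k\to-b$ almost everywhere with locally uniform bounds. Almost every path is bounded and spends zero time in a given null set, so $\int_0^t|\nabla H_k+b|^2(\omega_s)\,ds\to0$ $\W$-a.e. Consequently $A_k\to A$ in probability for Brownian motion with a standard Gaussian initial distribution, whose law has the same null sets as $\W$. A subsequence therefore converges $\W$-a.e. Since $R$ preserves $\W$, we conclude that $A\circ R=A$ $\W$-a.e.
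\end{proof}

\begin{thebibliography}{99}

\bibitem{BCR84} C.~Berg, J.~P.~R.~Christensen, P.~Ressel, \emph{Harmonic Analysis on Semigroups}, Springer, 1984.

\bibitem{BFHM17} M.~Bongini, M.~Fornasier, M.~Hansen, M.~Maggioni, Inferring interaction rules from observations of evolutive systems I: The variational approach, \emph{Math. Models Methods Appl. Sci.} 27 (2017); arXiv:1602.00342.

\bibitem{DMH22} L.~Della Maestra, M.~Hoffmann, Nonparametric estimation for interacting particle systems: McKean--Vlasov models, \emph{Probab. Theory Related Fields} 182 (2022); arXiv:2011.03762.

\bibitem{KS91} I.~Karatzas, S.~E.~Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{LangLu} Q.~Lang, F.~Lu, Identifiability of interaction kernels in mean-field equations of interacting particles, arXiv:2106.05565.

\bibitem{LiLu} Z.~Li, F.~Lu, On the coercivity condition in the learning of interacting particle systems, arXiv:2011.10480.

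\bibitem{LLMTZ21} Z.~Li, F.~Lu, M.~Maggioni, S.~Tang, C.~Zhang, On the identifiability of interaction functions in systems of interacting particles, \emph{Stochastic Process. Appl.} 132 (2021) 135--163; arXiv:1912.11965.

\bibitem{LS01} R.~S.~Liptser, A.~N.~Shiryaev, \emph{Statistics of Random Processes I: General Theory}, 2nd ed., Springer, 2001.

\bibitem{LMT21} F.~Lu, M.~Maggioni, S.~Tang, Learning interaction kernels in heterogeneous systems of agents from multiple trajectories, \emph{J. Mach. Learn. Res.} 22 (2021); arXiv:1910.04832.

\bibitem{LMT22} F.~Lu, M.~Maggioni, S.~Tang, Learning interaction kernels in stochastic systems of interacting particles from multiple trajectories, \emph{Found. Comput. Math.} 22 (2022); arXiv:2007.15174.

\bibitem{LZTM19} F.~Lu, M.~Zhong, S.~Tang, M.~Maggioni, Nonparametric inference of interaction laws in systems of agents from trajectory data, \emph{Proc. Natl. Acad. Sci. USA} 116 (2019); arXiv:1812.06003.

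\bibitem{Mit20} B.~S.~Mityagin, The zero set of a real analytic function, \emph{Math. Notes} 107 (2020); arXiv:1512.07276.

\bibitem{Roy07} G.~Royer, \emph{An Initiation to Logarithmic Sobolev Inequalities}, SMF/AMS Texts and Monographs 14, 2007.

\bibitem{SGFSL10} B.~K.~Sriperumbudur, A.~Gretton, K.~Fukumizu, B.~Sch\"olkopf, G.~R.~G.~Lanckriet, Hilbert space embeddings and metrics on probability measures, \emph{J. Mach. Learn. Res.} 11 (2010); arXiv:0907.5309.

\bibitem{WSL} X.~Wang, I.~Seroussi, F.~Lu, Optimal minimax rate of learning nonlocal interaction kernels, arXiv:2311.16852.

\end{thebibliography}

\end{document}
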